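# Tight Lower Bounds for Flow-Cover and Disjunctive Relaxations of the Capacitated Multi-Item Lot-Sizing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the *capacitated multi-item lot-sizing problem* with a uniform hard capacity and time-dependent joint ordering costs. Levi, Lodi and Sviridenko proved that flow-cover inequalities reduce the integrality gap of its facility location formulation to at most 2. We show that the gap is exactly 2, already for three items with additive holding costs in $\{0,1\}$.

The gap remains arbitrarily close to 2 after one round of *all* cuts derived from two-term disjunctions on the ordering variables, and in particular for the split closure. This holds even if a linear number of Sherali–Adams levels is applied both before and after these cuts. We also determine the exact trade-off between the guarantees on ordering and holding costs, and show that adding the mixing inequalities built from flow covers leaves a gap of at least $3/2$. Hard capacities are essential for the factor 2: with uniform soft capacities, the flow-cover LP has gap less than $1.547$.

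# 1 Introduction

Flow-cover inequalities are a standard way to strengthen formulations with fixed charges and capacities. Levi, Lodi and Sviridenko [10] gave them a worst-case guarantee in inventory theory. The natural linear program (LP) for capacitated multi-item lot-sizing has an unbounded integrality gap, and they showed that flow covers over intervals of periods bring it down to at most 2.

There are reasons to expect that this factor can be improved. The LP of [10] contains only a small part of the flow-cover inequalities, and these are a small part of the split cuts. Moreover, with equal capacities, flow covers describe the single-node flow set exactly [13], so the familiar knapsack examples give no lower bound. In this paper we show that the factor 2 is nevertheless the right answer, both for this LP and for much stronger ones.

**The model.** There are $N$ items and $T$ periods. A *demand point* $j$ asks for $d_j>0$ units of one item by period $t_j$, and may be split among orders. An order in period $s$ costs $K_s\ge0$ and supplies at most $C$ units in total. Capacities are *hard*, meaning at most one order per period, except in Section 5.2. There they are *soft*: any number of orders may be placed in period $s$, at cost $K_s$ each.

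A unit of demand $j$ ordered in period $s\le t_j$ incurs a holding cost $h_j(s)\geq 0$, which is non-increasing in $s$. Holding costs are *additive* if $h_j(s)=\sum_{t=s}^{t_j-1}h_{it}$, where $i$ is the item of $j$ and $h_{it}\geq 0$. We write $V_{OPT}$ for the minimum total cost and $V(Q)$ for the optimal value of a relaxation $Q$. The *integrality gap* is the supremum of $V_{OPT}/V(Q)$ over all instances.

**Literature review.** Flow-cover inequalities are due to Padberg, Van Roy and Wolsey [13]. Aardal, Pochet and Wolsey [1] adapted them to facility location. The model above is strongly NP-hard [10]. When holding costs are additive and rank the items in the same order in every period, Anily, Tzur and Wolsey [3] give an exact LP. For nonuniform capacities, Li [11] obtains a 10-approximation by extending the knapsack-cover inequalities of Carr et al. [6]. Knapsack covers have gap 2 on a single node, but that example does not survive the equal-capacity flow covers of [10]. We know of no earlier lower bound on the gap of the LP of [10] beyond the fact that it is not exact.

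The closest lower bounds concern metric capacitated facility location. Kolliopoulos and Moysoglou [9] prove unbounded gaps there for generalized flow covers and for linearly many Sherali–Adams levels. (An, Singh and Svensson [2] give a different LP with a constant gap.) We borrow two devices from [9]: free facilities that are overloaded by a tiny amount, and many copies of each costly facility. Their bound for flow covers cannot carry over to lot-sizing, in view of [10].

Disjunctive cuts go back to Balas [4], and the split closure to Cook, Kannan and Schrijver [7]. Split cuts include the mixed integer rounding (MIR) inequalities [12]. Bodur et al. [5] prove a tight factor of 2 for the split closure of packing and covering problems. Their factor compares the closure with the initial LP, whereas ours compares it with the integer optimum.

**Our results and techniques.** We prove the following for uniform capacities.

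1. The flow-cover LP has integrality gap exactly 2. So does the closure under all two-term disjunctions on the ordering variables. For each $\varepsilon>0$, a gap of $2-\varepsilon$ survives $\Omega_\varepsilon(T)$ Sherali–Adams levels before and after this closure (Theorem 4.2).
2. Adding all mixing inequalities obtained from flow covers, as defined in Section 4.2, leaves a gap of at least $3/2$ (Theorem 4.4).
3. For the relaxations in the first result, at any fixed level, losing a factor $\alpha$ on the ordering cost and $\beta$ on the holding cost is always achievable if and only if $1/\alpha+1/\beta\le1$ (Theorem 5.3).
4. With soft capacities, the flow-cover LP has gap at most $(8+2\sqrt2)/7<1.547$ (Theorem 5.4). The bound given in [10] for this case is 2.

All the lower bounds come from one family of three-item instances. Two chains of slightly overloaded free orders pass their overflow to a common center, one forward in time and the other backward. Overflow that reaches the center pays a holding cost. A costly order on a chain intercepts the overflow arising beyond it.

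An integer solution must pay separately for each part of each chain. A two-term disjunction detects much less. On one of its sides, the center has a fractional order that absorbs all overflow. On the other side, only one interval around the center has to be paid for. A single payment of holding cost therefore satisfies all the disjunctions at once.

Section 2 defines the relaxations and Section 3 constructs the instances. Section 4 proves the lower bounds, and Section 5 treats the cost trade-off and soft capacities.

# 2 The Relaxations

Let $y_s$ indicate an order in period $s$, and let $x_{js}$ be the fraction of demand $j$ ordered in $s$, with $x_{js}=0$ for $s>t_j$. We abbreviate sums over sets by $y(F)$, $x_j(F)$, $d(A)$ and so on. The objective is $\mathcal K+\mathcal H$, where

$$\mathcal K=\sum_sK_sy_s,\qquad \mathcal H=\sum_{j}\sum_{s\le t_j}d_jh_j(s)x_{js}.$$

The natural relaxation $P$ is given by

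$$\sum_s x_{js}=1,\qquad 0\le x_{js}\le y_s\le1,\qquad \sum_jd_jx_{js}\le Cy_s. \tag{1}$$

## 2.1 Flow covers and two-term disjunctions

For a nonempty set $A$ of demand points, let $\ell_A=\lceil d(A)/C\rceil$ and $R_A=d(A)-C(\ell_A-1)$. The *flow-cover inequality* for $A$ and a set $F$ of periods is

$$\sum_{j\in A}d_j\bigl(1-x_j(F)\bigr)\ \ge\ R_A\bigl(\ell_A-y(F)\bigr). \tag{2}$$

The LP of [10], denoted $P_{FC}$, adds (2) to $P$ for all $A$ and all intervals $F$ with $|F|\ge\ell_A$. It satisfies $V_{OPT}\le2V(P_{FC})$ [10].

Let $Q\subseteq P$ be a polytope. Its *two-term closure* is

$$\mathcal D(Q)=\bigcap_{(Z_0,Z_1)}\operatorname{conv}\bigl\{(x,y)\in Q:\ y\in\operatorname{conv}(Z_0)\cup\operatorname{conv}(Z_1)\bigr\},$$

where $(Z_0,Z_1)$ ranges over all partitions of $\{0,1\}^T$. This is a polytope, and it contains every point of $Q$ with binary $y$.

Each split disjunction, "$\pi y\le\pi_0$ or $\pi y\ge\pi_0+1$" with $(\pi,\pi_0)$ integral, induces such a partition. Hence $\mathcal D(Q)$ lies in the split closure of $Q$.

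In particular, $\mathcal D(P)$ satisfies (2) for all $A$ and $F$. If $y(F)\ge\ell_A$, the right side of (2) is nonpositive. If $y(F)\le\ell_A-1$, the left side is at least

$$d(A)-Cy(F)=R_A+C\bigl(\ell_A-1-y(F)\bigr)\ge R_A\bigl(\ell_A-y(F)\bigr).$$

## 2.2 The Sherali–Adams hierarchy

We use the hierarchy for mixed 0–1 programs [14]. Multiply each valid inequality of $Q$ by each product $\prod_{s\in\Lambda_1}y_s\prod_{s\in\Lambda_0}(1-y_s)$, where $\Lambda_0,\Lambda_1$ are disjoint and $|\Lambda_0|+|\Lambda_1|\le k$. Replace $y_s^2$ by $y_s$, and each remaining nonlinear monomial by a new variable. The projection of the resulting system onto $(x,y)$ is $SA^k(Q)$. Our lower bounds apply to

$$Q_k=SA^k\bigl(\mathcal D(SA^k(P))\bigr)\ \subseteq\ \mathcal D(P)=Q_0\ \subseteq\ P_{FC}.$$

A *$k$-fixing* of $y$ is a vector obtained by replacing at most $k$ fractional coordinates of $y$ by values in $\{0,1\}$. The next lemma is the usual product-distribution argument.

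**Lemma 2.1** *Let $\Phi$ be an affine map. If $(\Phi(y'),y')\in Q$ for every $k$-fixing $y'$ of $y$, then $(\Phi(y),y)\in SA^k(Q)$.*

**Proof :** Let $Y$ have independent binary coordinates with mean $y$, and assign to each monomial its expectation at $(\Phi(Y),Y)$. Consider a valid inequality $a(x,y)\ge0$ of $Q$ and a multiplier. The multiplier is the indicator of an event $\mathcal A$. If $\Pr(\mathcal A)=0$, the lifted inequality evaluates to zero. Otherwise it evaluates to $\Pr(\mathcal A)\,a(\Phi(y'),y')$, where $y'=\mathbb E[Y\mid\mathcal A]$ is a $k$-fixing of $y$. This value is nonnegative. ■

# 3 A Family of Three-Item Instances

## 3.1 The construction

The instance $\mathcal I(n,\Delta,r)$ has integer parameters $\Delta>n\ge1$ and $r\ge1$. On a first reading one may take $\Delta=2n$, $r=1$ and $k=0$. Define

$$q=r\Delta,\quad G=4\Delta,\quad \Gamma=qGn,\quad B=3q\Gamma,\quad W=\Delta+\Gamma+rB,\quad C=4q\Delta W.$$

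The last five constants serve only to separate orders of magnitude.

**Periods.** There are $2n+1$ *nodes* $j=-n,\dots,n$. The *parent* of $j\ne0$ is the adjacent node closer to $0$, and $j$ is a *child* of its parent.

Period 1 is the *reserve*. It is followed by the periods of nodes $-n,\dots,n$, in this order. Node $j$ has a *base* period $b_j$, followed by a *block* $S_j$ of $r$ *optional* periods. Thus $T=1+(2n+1)(r+1)$.

**Ordering costs.** The reserve and the bases are *free*, that is, their ordering cost is zero. An order in $S_0$ costs $\Delta$. For $j\neq 0$, an order in $S_j$ costs $n+1-|j|$.

**Demands.** Node $j$ has one demand point, also called $j$, of size $d_j=C+\delta_j$. Here $\delta_0=\Delta-2n$, and $\delta_j=1$ for $j\ne0$.

- If $j<0$, the demand is due in period $b_{j+1}$. It belongs to item 1 if $j$ is odd, and to item 2 if $j$ is even.
- If $j\ge0$, the demand is due in the last period of $S_j$ and belongs to item 3.

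**Holding costs.** These are additive. Set $h_{it}=1$ if $t+1=b_j$ for a node $j\le0$ whose demand belongs to item $i$, and set $h_{it}=0$ otherwise.

Consequently, a demand $j<0$ has zero holding cost exactly when it is ordered in $[b_j,b_{j+1}]$. A demand $j\ge0$ has zero holding cost exactly when it is ordered in $[b_0,t_j]$. Ordering earlier costs at least 1 per unit.

A *central interval* is an interval of nodes containing $0$. For every central interval $I$ and every set $A$ of nodes,

$$\delta(I)=\Delta-2n-1+|I|\le\Delta,\qquad |\delta(A)|\le2\Delta. \tag{3}$$

**Lemma 3.1** *The instance $\mathcal I(n,\Delta,r)$ has $V_{OPT}=\Delta$.*

**Proof :** A solution that orders in $S_0$ costs at least $\Delta$. For any other solution, let $I=[-a,b]$ be the maximal central interval whose blocks contain no order. If $b<n$, there is an order in $S_{b+1}$, of cost $n-b$. The same argument applies on the left, so the ordering cost is at least $(n-a)+(n-b)$.

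Demands in $I$ avoid holding cost only in periods of nodes in $I$. These periods contain at most $|I|$ orders, so the holding cost is at least

$$d(I)-C|I|=\Delta-2n+a+b.$$

The total is therefore at least $\Delta$.

For equality, use only the free periods. Each demand $j\ne0$ orders $n+1-|j|$ units in its parent's base, and demand $0$ orders $\Delta$ units in the reserve. The rest of each demand is ordered in its own base. Every base then has load $C$, and the cost is $\Delta$. ■

## 3.2 Fractional solutions

Let $y\in[0,1]^T$ equal 1 on the free periods. Let $g$ be a vector indexed by the nodes, with $0\le g_j\le\Gamma$. In the point $p(y,g)=(x,y)$, demand $j$ orders

- $By_s$ units in each period $s\in S_j$;
- $g_j$ units in the base of its parent, or in the reserve if $j=0$;
- its remaining units in $b_j$.

The map $p$ is affine in $(y,g)$, and the holding cost of $p(y,g)$ is $g_0$. Define

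$$e_j(g)=g_j-\sum_{j'\text{ child of }j}g_{j'}.$$

The load of base $b_j$ is then

$$C+\delta_j-e_j(g)-By(S_j). \tag{4}$$

Given $k$, call node $j$ *rich for $y$* if more than $k$ periods $s\in S_j$ have $y_s\ge1/q$. Otherwise call it *poor*.

**Lemma 3.2** *Let $y$ and $g$ be as above. If $e_j(g)\ge\delta_j$ for every node $j$ that is poor for $y$, then $p(y,g)\in SA^k(P)$.*

**Proof :** By Lemma 2.1, it suffices to show that $p(y',g)\in P$ for each $k$-fixing $y'$ of $y$.

Demand $j$ orders at least $C-W\ge0$ units in $b_j$, so $x\ge0$. Since $B\le\min\{d_j,C\}$, the constraints (1) hold in the optional periods. The reserve has load $g_0\le C$.

It remains to check that (4), evaluated at $y'$, is at most $C$. For a node that is poor for $y$, this follows from the hypothesis. A rich node still has $y'(S_j)\ge1/q$, so

$$By'(S_j)\ge3\Gamma\ge\delta_j-e_j(g).\qquad\blacksquare$$

Our fractional solution is $\hat p(\rho)=p(\hat y,\hat g)$, where $0\le\rho\le2\Delta$ and

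$$\hat y_s=1/q\ \ (s\text{ optional}),\qquad \hat g_0=\rho,\qquad \hat g_j=G(n+1-|j|)\ \ (j\ne0).$$

We have $\hat g_j\le Gn$ for all $j$, and $e_j(\hat g)=G$ for $j\ne0$. Each block has $\hat y(S_j)=1/\Delta$, so the costs of $\hat p(\rho)$ are

$$\mathcal K=\frac{n(n+1)}{\Delta}+1,\qquad \mathcal H=\rho. \tag{5}$$

# 4 The Lower Bounds

## 4.1 Two-term disjunctions

The following lemma is the main step of the paper.

**Lemma 4.1** *Suppose that $r>3k$ and*

$$\frac{(\Delta-n)^2}{\Delta}+\frac{2k\Delta}{r}\ \le\ \rho\ \le\ 2\Delta.$$

*Then $\hat p(\rho)\in Q_k$.*

**Proof :** Fix a $k$-fixing $y'$ of $\hat y$ and a partition $(Z_0,Z_1)$ of $\{0,1\}^T$. By Lemma 2.1, it suffices to write $p(y',\hat g)$ as a convex combination of points of $SA^k(P)$ whose $y$-parts lie in $\operatorname{conv}(Z_0)$ or $\operatorname{conv}(Z_1)$.

*Step 1: decomposing the orders.* Label the optional periods cyclically by $1,\dots,q$, in time order. For each label $\omega$, define a binary vector $Y^\omega$ as follows. It agrees with $y'$ on the free periods and on the fixed periods. On the other periods, it equals 1 exactly where the label is $\omega$. The average of these $q$ vectors is $y'$.

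For $c=0,1$, let $\Omega_c=\{\omega:Y^\omega\in Z_c\}$. When $\Omega_c$ is nonempty, let $y^c\in\operatorname{conv}(Z_c)$ be the average of $Y^\omega$ over $\Omega_c$. Every unfixed optional period $s$ with label in $\Omega_c$ has $y^c_s\ge1/q$.

The block $S_0$ has more than $2k$ unfixed periods, so more than $k$ of them have labels in the same class. By symmetry, assume this class is $\Omega_1$. Then node $0$ is rich for $y^1$.

If $\Omega_0$ is empty, then $y'=y^1$ and Lemma 3.2 applies directly to $p(y',\hat g)$. Otherwise let $\lambda=|\Omega_0|/q$, so that

$$y'=\lambda y^0+(1-\lambda)y^1,\qquad 1-\lambda\ge1/q.$$

*Step 2: a point on side 0.* In this step and the next, rich and poor refer to $y^0$. For $j\ne0$, let $g^0_j$ be the length of the run of consecutive poor nodes that starts at $j$ and moves away from $0$. In particular, $g^0_j=0$ if $j$ is rich. For $j\neq0$ we then have $e_j(g^0)=1$ if $j$ is poor, and $e_j(g^0)\le0$ if $j$ is rich.

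If node $0$ is rich, set $g^0_0=0$. Otherwise let $I=[-g^0_{-1},g^0_1]$, which is the maximal central interval of poor nodes, and set $g^0_0=\delta(I)^+$, where $u^+=\max\{u,0\}$. This gives $e_0(g^0)\ge\delta_0$. In both cases, Lemma 3.2 yields $p(y^0,g^0)\in SA^k(P)$.

*Step 3: the holding cost on side 0.* We claim that

$$\lambda g^0_0\le\rho. \tag{6}$$

We may assume that node $0$ is poor. Let $m=\min\{|I|,\Delta\}$ and take $m$ consecutive blocks of $I$. Their $mr\le q$ periods have distinct labels. At most $k$ of these periods are fixed. Since the nodes are poor, each block has at most $k$ unfixed periods with labels in $\Omega_0$. Therefore

$$|\Omega_1|\ge mr-mk-k\ge mr-2k\Delta,$$

and so $\lambda\le(\Delta-|I|)^+/\Delta+2k/r$. By (3),

$$\lambda g_0^0\le\frac{(\Delta-|I|)^+\,(\Delta-2n-1+|I|)^+}{\Delta}+\frac{2k\Delta}{r}.$$

When both factors in the numerator are positive, their sum is less than $2(\Delta-n)$. Their product is thus at most $(\Delta-n)^2$, which proves (6).

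*Step 4: a point on side 1.* Define

$$g^1=\frac{\hat g-\lambda g^0}{1-\lambda}.$$

For $j\neq 0$ we have $g^0_j\le n+1-|j|\le\hat g_j$. Together with (6), this gives $g^1\ge0$. Also $g^1_j\le qGn=\Gamma$ for all $j$. For $j\ne0$,

$$e_j(g^1)\ge\frac{G-\lambda}{1-\lambda}\ge1=\delta_j.$$

Node $0$ is rich for $y^1$, so Lemma 3.2 gives $p(y^1,g^1)\in SA^k(P)$. Finally, since $p$ is affine,

$$p(y',\hat g)=\lambda\,p(y^0,g^0)+(1-\lambda)\,p(y^1,g^1).\qquad\blacksquare$$

**Theorem 4.2** *With uniform hard capacities, the integrality gaps of $P_{FC}$, of the split closure of $P$, and of $\mathcal D(P)$ are exactly 2. Moreover, for every $\varepsilon\in(0,1)$ there are a constant $c>0$ and instances with arbitrarily large $T$ such that*

$$V_{OPT}\ge(2-\varepsilon)\,V(Q_k)\qquad\text{for all }k\le cT.$$

*These instances have three items, additive holding costs $h_{it}\in\{0,1\}$, and integer data bounded by a polynomial in $T$.*

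**Proof :** Take $\Delta=2n$, $r>3k$ and $\rho=n/2+4kn/r$. Lemmas 3.1 and 4.1, together with (5), give

$$V_{OPT}=2n,\qquad V(Q_k)\le n+\frac32+\frac{4kn}{r}.$$

Fix $n\ge6/\varepsilon$ and let $r$ grow. For $k\le\varepsilon r/16$, the ratio is at least $2/(1+\varepsilon/2)\ge2-\varepsilon$. Since $T\le(4n+3)r$, we may take $c=\varepsilon/(16(4n+3))$.

The three relaxations in the first statement contain $Q_0$ and are contained in $P_{FC}$. The upper bound of [10] completes the proof. ■

With $r=1$ and $k=0$, the proof gives a gap of at least $2-12/(T+3)$ for $T=4n+3$. No rounding, primal-dual or on-the-fly algorithm can therefore certify a factor below 2 against the flow-cover bound.

## 4.2 Mixing inequalities

A natural way to go beyond MIR cuts is to mix them, following Günlük and Pochet [8]. Take any pairs $(A_i,F_i)$, $i=1,\dots,\nu$, each consisting of a set of demand points and a set of periods. Let

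$$\mathcal E=\bigcup_i\{(j,s):j\in A_i,\ s\notin F_i\},\qquad w(\mathcal E)=\sum_{(j,s)\in\mathcal E}d_jx_{js}.$$

For every integer solution, the vector $(w(\mathcal E),y(F_1),\dots,y(F_\nu))$ lies in the mixing set

$$\mathcal M=\{(\sigma,z)\in\mathbb R_+\times\mathbb Z^\nu:\ \sigma+Cz_i\ge d(A_i)\text{ for all }i\}.$$

Let $P_{MIX}$ be the set of points of $P$ for which this vector lies in $\operatorname{conv}(\mathcal M)$ for every choice of pairs. The case $\nu=1$ gives (2).

**Lemma 4.3** *If $\rho=2(\Delta-n)^2/\Delta$, then $\hat p(\rho)\in P_{MIX}$.*

**Proof :** Call $(j,s)$ a *side pair* if $s\in S_j$, or if $j\ne0$ and $s$ is the base of the parent of $j$. The point $\hat p(\rho)$ has three properties:

- (a) each pair $(j,b_j)$ carries at least $C-W$ units;
- (b) each side pair carries at least $G$ units;
- (c) each base has load at most $C-G$.

For (c), note that (4) is at most $C+\Delta+2Gn-3\Gamma$, and that $\Gamma\ge2Gn$.

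Fix the pairs $(A_i,F_i)$. Let $U$ be uniform in $[0,1)$, and put

$$z_i=\lfloor\hat y(F_i)+U\rfloor,\qquad \sigma=\max_i\,\bigl(d(A_i)-Cz_i\bigr)^+.$$

Then $(\sigma,z)\in\mathcal M$ and $\mathbb Ez_i=\hat y(F_i)$. Since $\mathcal M$ is closed under increasing $\sigma$, it suffices to prove that $\mathbb E\sigma\le w(\mathcal E)$.

Let $n_i$ be the number of free periods in $F_i$, and let $u_i=\hat y(F_i)-n_i$. Then

$$d(A_i)-Cz_i=C\bigl(|A_i|-n_i-\lfloor u_i+U\rfloor\bigr)+\delta(A_i). \tag{7}$$

Let $J=\{j:(j,b_j)\in\mathcal E\}$. Each $F_i$ contains the bases of $A_i\setminus J$, so $|A_i|-n_i\le|J|$. Call $i$ *critical* if equality holds. This means that $J\subseteq A_i$ and that the free periods in $F_i$ are exactly the bases of $A_i\setminus J$.

By (3), we always have $\sigma\le C|J|+2\Delta$. Furthermore, (7) is at most $C(|J|-1)+2\Delta$ unless $i$ is critical and $u_i+U<1$.

*Case 1: $J\ne\emptyset$, and $u_i>0$ for every critical $i$.* Each such $u_i$ is at least $1/q$. Hence $\sigma\le C(|J|-1)+2\Delta$ whenever $U\ge1-1/q$. Using $C/q=4\Delta W$, $|J|\le2\Delta$ and (a), we get

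$$\mathbb E\sigma\le C|J|+2\Delta-C/q\le(C-W)|J|\le w(\mathcal E).$$

*Case 2: some critical $i$ has $u_i=0$ and $A_i\ne J$.* Then $F_i$ consists of the bases of the nonempty set $A_i\setminus J$. By (c),

$$w(\mathcal E)\ge d(A_i)-(C-G)|A_i\setminus J|\ge C|J|-2\Delta+G\ge\sigma.$$

*Case 3: neither of the above.* Either $J=\emptyset$, or some $i$ has $A_i=J$ and $F_i=\emptyset$. In both situations, $\mathcal E$ contains every pair $(j,s)$ with $j\in J$. Thus $w(\mathcal E)=d(J)+w(\mathcal E')$, where $\mathcal E'$ consists of the pairs in $\mathcal E$ with $j\notin J$.

If $\mathcal E'$ contains a side pair, then (b) gives $w(\mathcal E)\ge C|J|-2\Delta+G\ge\sigma$. Assume it contains none.

Consider a critical $i$ for which $I_i=A_i\setminus J$ is nonempty. For $j\in I_i$, the periods of all side pairs of $j$ lie in $F_i$. Since $i$ is critical, it follows that $I_i$ is closed under taking parents. So $I_i$ is a central interval, and $u_i\ge|I_i|/\Delta$. Also, the reserve is not in $F_i$, which gives $w(\mathcal E')\ge\rho$.

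The expression (7) can exceed $d(J)$ only for such an $i$, only when $|I_i|<\Delta(1-U)$, and then by at most $\delta(I_i)$. If there is no such $i$, then $\sigma\le d(J)\le w(\mathcal E)$. Otherwise, note that the largest integer below $\Delta(1-U)$ is uniform on $\{0,\dots,\Delta-1\}$. By (3),

$$\mathbb E\sigma-d(J)\le\frac1\Delta\sum_{m=0}^{\Delta-1}(\Delta-2n-1+m)^+\le\frac{2(\Delta-n)^2}{\Delta}=\rho\le w(\mathcal E').\qquad\blacksquare$$

**Theorem 4.4** *With uniform hard capacities and any fixed $k\geq 0$, the integrality gap of $Q_k\cap P_{MIX}$ is at least $3/2$. This holds already for three items with additive holding costs in $\{0,1\}$.*

**Proof :** Take $n$ even, $\Delta=3n/2$, $r>18k$ and $\rho=2(\Delta-n)^2/\Delta=n/3$. Lemmas 4.1 and 4.3 both apply. By (5), the point $\hat p(\rho)$ costs $n+5/3$, whereas $V_{OPT}=3n/2$. Now let $n\to\infty$. ■

# 5 The Cost Trade-Off and Soft Capacities

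The upper bounds in this section use the random shift of [10]. The next two lemmas restate the analysis of the Median Assignment in [10], with the median replaced by an arbitrary quantile.

For $a\in[0,1)$ and $u\in[0,1]$, let $\psi_a(u)=(u-a)^+/(1-a)$. Then

$$1-\psi_a(u)=\min\Bigl\{1,\frac{1-u}{1-a}\Bigr\}. \tag{8}$$

In particular, $\psi_a(u)$ is non-increasing in $a$ and is at most $u$.

**Lemma 5.1** *Let $(x,y)\in P_{FC}$, and let $F$ be an interval with $y(F)=L+f$, where $L$ is an integer and $0\le f<1$. Then $\sum_jd_j\psi_a(x_j(F))$ is at most $C(L+1)$. If $f\le a$, it is at most $CL$.*

**Proof :** The first claim, and the second when $f=0$, follow from the capacity constraints. For $f>0$ it suffices to treat $a=f$. Let $A=\{j:x_j(F)>f\}$ and $v=\sum_{j\in A}d_jx_j(F)$. We need

$$v-f\,d(A)\le(1-f)CL.$$

If $d(A)\le CL$, this follows from $v\le d(A)$. If $d(A)\ge C(L+1)$, it follows from $v\le C(L+f)$. Otherwise $\ell_A=L+1\le|F|$, and (2) reads $d(A)-v\ge(d(A)-CL)(1-f)$. This is the required inequality. ■

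**Lemma 5.2** *Let $z\in\mathbb Z_+^T$. For each $j$, let $1=\tau_j(1)\ge\dots\ge\tau_j(t_j)\ge0$. Suppose that, for every interval $F=[s,t]$,*

$$\sum_{j:\,t_j\in F}d_j\tau_j(s)\le Cz(F). \tag{9}$$

*Then the orders $z$ can serve all demands so that, for all $j$ and $s\le t_j$, at least a fraction $\tau_j(s)$ of demand $j$ is ordered in $[s,t_j]$.*

**Proof :** Put $\tau_j(t_j+1)=0$. Divide demand $j$ into pieces of size $d_j(\tau_j(s)-\tau_j(s+1))$, with windows $[s,t_j]$. Since the windows are intervals, Hall's condition for assigning pieces to orders needs to be checked only on intervals. There it is exactly (9). ■

The holding cost can be written as

$$\mathcal H=\sum_jd_j\Bigl(h_j(t_j)+\sum_{s=2}^{t_j}\bigl(h_j(s-1)-h_j(s)\bigr)\bigl(1-x_j([s,t_j])\bigr)\Bigr).$$

Hence, for $\beta\ge1$ and possibly random $\tau$, the assignment of Lemma 5.2 has expected holding cost at most $\beta\mathcal H$ provided that

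$$\mathbb E[1-\tau_j(s)]\le\beta\bigl(1-x_j([s,t_j])\bigr)\qquad\text{for all }j\text{ and }s\le t_j. \tag{10}$$

The *random shift* of a vector $\bar y\ge0$ is

$$z_s=\lfloor\bar y([1,s])+U\rfloor-\lfloor\bar y([1,s-1])+U\rfloor,$$

with $U$ uniform in $[0,1)$. For every interval $F$, the value $z(F)$ is either $\lfloor\bar y(F)\rfloor$ or $\lceil\bar y(F)\rceil$, and its mean is $\bar y(F)$.

## 5.1 Hard capacities

**Theorem 5.3** *Let $\alpha,\beta>0$. The bound $V_{OPT}\le\alpha\mathcal K+\beta\mathcal H$ holds for all instances with uniform hard capacities and all points of $P_{FC}$ if and only if $1/\alpha+1/\beta\le1$. The same is true with $P_{FC}$ replaced by $Q_k$, for any fixed $k$.*

**Proof :** Suppose that $1/\alpha+1/\beta\le1$, and put $\theta=1/\alpha$. Let $z$ be the random shift of $\bar y_s=\min\{1,y_s/\theta\}$. It is binary, and its expected ordering cost is at most $\alpha\mathcal K$.

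Let $F$ be an interval with $y(F)=L+f$ as in Lemma 5.1. The sum $\bar y(F)$ is a concave function of $y$. Over $[0,1]^F$ with $y(F)$ fixed, it is therefore minimized at a vector with at most one fractional coordinate. This gives $\bar y(F)\ge L+\min\{1,f/\theta\}$. Thus $z(F)\ge L$, and $z(F)\ge L+1$ if $f\geq\theta$.

By Lemma 5.1, the values $\tau_j(s)=\psi_\theta(x_j([s,t_j]))$ satisfy (9). By (8) they satisfy (10), because $1/(1-\theta)\le\beta$. This proves sufficiency.

For necessity, apply Lemma 4.1 with the smallest permitted $\rho$. Let $n,\Delta,r\to\infty$ with $n/\Delta\to\varphi=\beta/(\alpha+\beta)$. By (5) and Lemma 3.1,

$$\mathcal K/V_{OPT}\to\varphi^2,\qquad \mathcal H/V_{OPT}\to(1-\varphi)^2.$$

The bound therefore requires $1\le\alpha\varphi^2+\beta(1-\varphi)^2=\alpha\beta/(\alpha+\beta)$. ■

Equivalently, $V_{OPT}\le(\sqrt{\mathcal K}+\sqrt{\mathcal H})^2$, and our instances are asymptotically tight for every positive ratio of the two costs.

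## 5.2 Soft capacities

Our instances rely on the fact that a free order cannot be repeated. We now show that the factor 2 cannot be reached when orders can be repeated.

The flow-cover LP for soft capacities drops the bounds $y_s\le1$ from (1), and imposes (2) for all $A$ and all intervals $F$. Lemma 5.1 holds for this LP with the same proof, since the condition $\ell_A\le|F|$ is no longer needed.

**Theorem 5.4** *With uniform soft capacities, the flow-cover LP has integrality gap at most $(8+2\sqrt2)/7$.*

**Proof :** Let $\theta=1-1/\sqrt8$, so that $1/\theta=(8+2\sqrt2)/7$ and $1/2<\theta<2/3$. Put $a=2\theta-1$. Let $z$ be the random shift of $y/\theta$, which has expected ordering cost $\mathcal K/\theta$. Define

$$\tau_j(s)=\begin{cases}\psi_a(x_j([s,t_j]))&\text{if }z([s,t_j])\ge1,\\ 0&\text{otherwise.}\end{cases}$$

This is non-increasing in $s$. Also $\tau_j(1)=1$, because $y([1,t_j])\ge1$.

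We first verify (9) for an interval $F$ with $y(F)=L+f$. We always have $z(F)\ge L$. If $z(F)=0$, the left side of (9) is zero. If $z(F)\ge L+1$, Lemma 5.1 applies directly. In the remaining case $z(F)=L\ge1$, and so $(L+f)/\theta<L+1$. Then

$$f<\theta-(1-\theta)L\le a,$$

and Lemma 5.1 again gives (9).

Next we verify (10) with $\beta=1/\theta$. Let $u=x_j([s,t_j])$. Since $y([s,t_j])\ge u$, we have $z([s,t_j])\ge1$ with probability at least $\min\{1,u/\theta\}$. If $u\ge\theta$, then (8) gives

$$\mathbb E[1-\tau_j(s)]\le\frac{1-u}{2(1-\theta)}\le\frac{1-u}{\theta}.$$

If $u<\theta$, then (8) and $(1-\theta)^2=1/8$ give

$$\theta\,\mathbb E[1-\tau_j(s)]\le\theta-u+\frac{u(1-u)}{2(1-\theta)}\le\theta-u+\frac1{8(1-\theta)}=1-u.$$

The expected total cost is thus at most $(\mathcal K+\mathcal H)/\theta$. ■

# 6 Conclusions

For uniform hard capacities, flow covers over intervals are as strong in the worst case as a full round of two-term disjunctive cuts. Both have gap exactly 2, and both give the same trade-off between ordering and holding costs.

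These are bounds on relaxations, and they do not imply hardness of approximation. They also do not cover repeated rounds of general split cuts or semidefinite hierarchies.

We do not know whether the lower bound of $3/2$ for mixing inequalities, or the upper bound for soft capacities, is tight. Our construction uses three items and ordering costs that vary over time. The exact gap remains open for two items with additive holding costs, and for stationary ordering costs.
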